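# Hearing Neural Networks through Sheaf Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heat equation on the neural sheaf of Bosca and Ghrist converges to the forward pass of a ReLU network. We ask what the output vertex learns while it waits. For almost every network with scalar output and hidden widths at least three, at any depth, it learns the network. Under random initialization on one unknown input, the law of the output over an arbitrarily short time determines the architecture, the first-layer pre-activations, and all later weights and biases, up to permutation of neurons. No scaling ambiguity remains, and neurons that never fire in a forward pass are recovered too. We give an explicit decoder for finitely many exactly observed runs. For layers of equal width, at least logarithmic in the depth, it needs a bounded number of runs per parameter. The proof shows that all but three eigenvalues of the restricted Laplacian reach the output, and that the third and fifth spectral moments encode the activation pattern and the weights.

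## 1. Introduction

In a forward pass, the output neuron takes a single value. In the neural sheaf of Bosca and Ghrist [1], it reaches that value as the limit of a heat equation, exchanging information with the rest of the network along the way. They suggest that this distributed computation may benefit privacy [1, §3.2]. Their experiments start it from a random state and plot the output as it settles. Following Kac [7], we ask how much of the network can be heard in that curve.

A dimension count suggests that little can. A linear diffusion on $N$ neurons has $O(N)$ decay rates, while the network may have on the order of $N^2$ weights. But the Laplacian of the neural sheaf depends on the activation pattern, so each random start presents a different spectrum. The listener knows neither the pattern behind a given spectrum nor the number of neurons.

Two structural facts overcome this. First, for generic weights, every eigenvalue other than $1$ and $(3\pm\sqrt5)/2$ is simple and reaches the output, unless a wholly inactive layer cuts the sheaf in two (Lemma 3.1). The listener can therefore compute the trace of any polynomial in the Laplacian that vanishes at these three numbers. Second, the cubic with these roots has a trace that is *affine* in the activation pattern. A related quintic has a trace that is *quadratic* in the pattern, with coefficient $5W_{ij}^2$ on a connected pair of hidden neurons (Proposition 3.3).

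We draw three conclusions.

1. *Reconstruction.* One decoder, which is not told the architecture, recovers the network from the opening moments of finitely many runs together with the final output (Theorem 4.1).
2. *Input recovery.* If the weights and initial state are public, one run reveals the input, under a rank condition on the first two layers (Proposition 5.1).
3. *Uniqueness.* The law of the output distinguishes a generic network from every other network of its architecture, generic or not, up to permutation (Theorem 5.2).

This is more than any number of input–output queries can reveal. The extraction methods of [2, 12] recover ReLU networks at best up to rescaling each neuron, and further ambiguities occur on sets of positive measure [4]. Grillo and Montúfar [5] exhibit open sets of identifiable parameters, but also minimal networks that their functions do not determine. Generically, the heat equation removes all of these ambiguities.

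The closest earlier work is that of Mauroy and Hendrickx [8], who estimate Laplacian eigenvalues and spectral moments from a transient at one node. They stop short of reconstructing the graph, which one spectrum does not determine. We borrow their starting point and use switching to reach the individual weights. That transients can leak is familiar from consensus protocols [9], and Xu [13] notes it for another relaxation scheme. Our labeling of neurons adapts Nguyen and Stern's attack on hidden subset sums [10], with a lemma in the spirit of Odlyzko [11]. Recovering labels from genericity also has a precedent in rigidity theory [3].

Section 2 fixes the model, and Section 3 computes what can be heard. Section 4 gives the decoder, Section 5 proves the other two results, and Section 6 describes what remains open.

## 2. Background

### 2.1. The Neural Sheaf

Consider a fully connected ReLU network with input $\mathbf x\in\mathbb R^{n_0}$, hidden widths $n_1,\dots,n_k\ge3$, and one output neuron $o$ with identity activation. Put $N=n_1+\dots+n_k$. The input enters the heat equation only through the first pre-activation, so the relevant parameters are

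$$W=(W^{(2)},\dots,W^{(k+1)}),\qquad \beta=(W^{(1)}\mathbf x+b^{(1)},\,b^{(2)},\dots,b^{(k+1)}).$$

We index the neurons of layers $1,\dots,k+1$ by $i,j,m$, and write $W_{ij}$ for the weight from $j$ to a neuron $i$ of the next layer.

A state $\omega$ has coordinates $z_j,a_j$ for each hidden neuron and a coordinate $z_o$, with basis vector $e_o$. The *heat equation* is the gradient flow of the discord

$$\Psi(\omega)=\frac12\sum_i\Big(z_i-\sum_jW_{ij}a_j-\beta_i\Big)^2+\frac12\sum_{j\ne o}\big(a_j-\mathrm{ReLU}(z_j)\big)^2,$$

where the inner sum is empty in the first layer. This is the reduced system of [1, Remark 3.3], at unit rate.

An *activation pattern* $R\in\{0,1\}^N$ records which hidden $z_j$ are positive. In the open region with pattern $R$, the flow is

$$\dot\omega=-L_R(\omega-\omega_R).$$

The restricted Laplacian $L_R$ is positive definite, and the harmonic extension $\omega_R$ is computed by the forward pass with $a_j=R_jz_j$ [1, Lemma 3.2, Proposition 3.4]. The output coordinate of $\omega_R$ is

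$$f_R=\beta_o+\sum_{j\ne o}R_j\,G_j(R)\,\beta_j. \tag{1}$$

Here $G_j(R)$ sums the products of weights along the paths from $j$ to $o$ whose interior neurons are active. It depends only on the bits of $R$ in layers after that of $j$.

The network's output is $f_{R^*}$, where $R^*$ is the pattern of the true forward pass. The flow converges to that forward pass if none of its hidden pre-activations vanishes [1, Theorem 4.1].

### 2.2. The Listener

A *run* solves the heat equation from a standard Gaussian state $\omega_0$, independent of the input and of other runs. The listener sees only $z_o(t)$. The initial pattern $R$ is uniform on $\{0,1\}^N$, and until the first switch $z_o(t)$ agrees with the *opening arc*

$$y(t)=f_R+e_o^Te^{-tL_R}(\omega_0-\omega_R). \tag{2}$$

This function is analytic, so the observation on any interval $[0,\tau]$ with $\tau>0$ determines it. No convention about solutions on switching surfaces will be needed.

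We call $W$, or $(W,\beta)$, *generic* if its entries are algebraically independent over $\mathbb Q$. For each fixed input, this excludes a null set of networks.

A pattern is *live* if each of the layers $2,\dots,k$ contains an active neuron. A run is live with probability

$$p=\prod_{\ell=2}^k(1-2^{-n_\ell}).$$

For live $R$, every $G_j(R)$ is a nonzero polynomial in $W$.

**Lemma 2.1.** *If $(W,\beta)$ is generic, $R$ is live and $f_{R'}=f_R$, then $R'=R$.*

*Proof.* The equality is a polynomial identity. By (1), $f_R$ involves a hidden $\beta_j$ exactly when $R_j=1$, and $f_{R'}$ can involve it only when $R'_j=1$. Thus $R'\ge R$. So $R'$ is live, and by symmetry $R\ge R'$. ∎

## 3. The Audible Spectrum

### 3.1. From Eigenvalues to the Output

Write

$$K_R=L_R-I=A+V.$$

The matrix $A$ comes from the weight edges and $V$ from the activation edges. Both are block diagonal, with blocks

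$$\begin{pmatrix}W^{(\ell)T}W^{(\ell)}&-W^{(\ell)T}\\-W^{(\ell)}&0\end{pmatrix}\ \text{on }(a^{(\ell-1)},z^{(\ell)}),\qquad R_jU\ \text{on }(z_j,a_j),\quad U=\begin{pmatrix}1&-1\\-1&0\end{pmatrix},$$

respectively. Further, $A$ vanishes on $z^{(1)}$ and $V$ vanishes on $z_o$. Put

$$q(\mu)=\mu(\mu^2-\mu-1),$$

so that $q(V)=0$. An eigenvalue $\mu$ of $K_R$ is *trivial* if $q(\mu)=0$. The corresponding eigenvalues of $L_R$ are $1$ and $(3\pm\sqrt5)/2$.

**Lemma 3.1 (Audibility).** *Let $W$ be generic and $R$ live. Every eigenvector of $K_R$ with nontrivial eigenvalue has $z_o\ne0$. In particular, nontrivial eigenvalues are simple.*

*Proof.* Treat $o$ as an inactive neuron by giving it a coordinate $a_o$ on which $K_R$ vanishes. This adds only a trivial eigenvalue. With $s_i=\sum_jW_{ij}a_j$, the eigenvalue equations are

$$\mu z_i=R_i(z_i-a_i)-s_i,\qquad \mu a_i=-R_iz_i+\sum_mW_{mi}(s_m-z_m). \tag{3}$$

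Order the neurons layer by layer, so that each of the layers $2,\dots,k$ ends with an active neuron. For an initial segment $J$ containing the first layer, let $K_J$ be the symmetric matrix defined by (3) with all indices in $J$. It involves only weights into neurons of $J$.

Let $i$ be the last neuron of $J$, and consider an eigenvector of $K_J$ with nontrivial eigenvalue $\mu$. The sum over $m$ in (3) is empty at $i$, so

$$\begin{aligned}a_i&=0,& s_i&=-\mu z_i&&\text{if }R_i=0,\\ a_i&=-z_i/\mu,& s_i&=-(\mu^2-\mu-1)z_i/\mu&&\text{if }R_i=1.\end{aligned} \tag{4}$$

We prove by induction on $J$ that $z_i\ne0$. This also shows that $\mu$ is simple, since an eigenspace of dimension at least two contains a nonzero vector with $z_i=0$. If $J$ is the first layer, there are no nontrivial eigenvalues.

Now let $i$ lie in layer $\ell\ge2$, and suppose that $z_i=0$. By (4), $a_i=s_i=0$. The eigenvector therefore restricts to an eigenvector of $K_{J'}$, where $J'=J\setminus\{i\}$, with the same eigenvalue. In particular, $J'$ is larger than the first layer. By induction, $\mu$ is simple for $K_{J'}$, and $z_{i'}\ne0$ at the last neuron $i'$ of $J'$.

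Apply (4) to $i'$. If $i'$ lies in layer $\ell$, then $s_{i'}\ne0$. Otherwise $i'$ is the active neuron ending layer $\ell-1$, and $a_{i'}\ne0$. In both cases $a^{(\ell-1)}\ne0$.

By simplicity, we may scale the eigenvector so that its entries are algebraic over the field generated by the weights into $J'$. Then $\sum_jW_{ij}a_j=s_i=0$ is a nontrivial relation among the weights into $i$ over the algebraic closure of that field. This contradicts genericity.

Taking $J$ to be the whole network proves the lemma. ∎

**Corollary 3.2.** *Under the same hypotheses, if $e_o^Te^{-tL_R}\xi=0$ for all $t$, then $q(K_R)\xi=0$.*

*Proof.* Distinct exponentials are linearly independent. By the lemma, $\xi$ is therefore orthogonal to every eigenvector with nontrivial eigenvalue. ∎

For arbitrary $W$ and $R$, let $\Sigma_R$ be the set of nontrivial eigenvalues of $K_R$ whose eigenspace is not orthogonal to $e_o$. We call $(f_R,\Sigma_R)$ the *chord* of $R$. Because $\omega_0$ has a density, almost surely every $e^{-(1+\mu)t}$ with $\mu\in\Sigma_R$ has a nonzero coefficient in (2). Thus the opening arc almost surely determines the chord.

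### 3.2. Trace Formulas

From a chord, the listener computes

$$T_1=\sum_{\mu\in\Sigma_R}\mu,\qquad T_3=\sum_{\mu\in\Sigma_R}q(\mu),\qquad T_5=\sum_{\mu\in\Sigma_R}\mu^2q(\mu).$$

For hidden neurons $i,j$ of the same layer, define

$$g_{ij}=\sum_mW_{mi}W_{mj},\qquad h_{ij}=\sum_mW_{im}W_{jm},\qquad \rho_j=g_{jj}+h_{jj},$$

with $h_{ij}=0$ in the first layer. Let $\mathcal E$ be the set of pairs of distinct hidden neurons that lie in consecutive layers, or in the same layer $\ell\ge2$. For $\{i,j\}\in\mathcal E$, set

$$c_{ij}=\begin{cases}5W_{ij}^2&\text{if $i$ lies in the layer after $j$},\\10\,g_{ij}h_{ij}&\text{if $i$ and $j$ lie in the same layer}.\end{cases}$$

**Proposition 3.3 (Trace formulas).** *Let $W$ be generic. There is an affine function $\Lambda$ such that, for every live $R$,*

$$T_3=\operatorname{tr}q(A)+3\sum_j\rho_jR_j, \tag{5}$$

$$T_5=\Lambda(R)+\sum_{\{i,j\}\in\mathcal E}c_{ij}R_iR_j. \tag{6}$$

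*The $N+1$ numbers $\operatorname{tr}q(A),\rho_j$ are linearly independent over $\mathbb Q$, and so are the numbers $c_{ij}$.*

*Proof.* Lemma 3.1 gives $T_3=\operatorname{tr}q(K_R)$ and $T_5=\operatorname{tr}K_R^2q(K_R)$.

For hidden $i,j$, let $[B]_{ij}$ be the block of a matrix $B$ with rows $(z_i,a_i)$ and columns $(z_j,a_j)$. Write $e_z,e_a$ for the basis of $\mathbb R^2$. Within a layer,

$$[A]_{ij}=\operatorname{diag}(0,g_{ij}),\qquad [A^2]_{ij}=\operatorname{diag}(h_{ij},*).$$

If $i$ lies in the layer after $j$, then $[A]_{ij}=-W_{ij}e_ze_a^T$, and $[A^2]_{ij}$ is also a multiple of $e_ze_a^T$. Blocks between more distant layers vanish. We use

$$U_{zz}=1,\qquad U_{aa}=0,\qquad (U^2)_{aa}=1,\qquad Ue_a=-e_z.$$

These give $\operatorname{tr}AV=0$, $\operatorname{tr}A^2V=\sum_jh_{jj}R_j$ and $\operatorname{tr}AV^2=\sum_jg_{jj}R_j$. Expanding $q(A+V)$ and using $q(V)=0$ proves (5).

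Next expand $\operatorname{tr}(K_R^5-K_R^4-K_R^3)$ into words in $A$ and $V$. Every power of $V$ is linear in $R$. A word whose letters $V$ are cyclically consecutive therefore contributes an affine function. The remaining words contribute

$$5\operatorname{tr}(AVAV^2)+5\operatorname{tr}(A^2VAV)-2\operatorname{tr}(AVAV),$$

and

$$\operatorname{tr}(A^rVAV^s)=\sum_{i,j}R_iR_j\operatorname{tr}\big([A^r]_{ji}\,U\,[A]_{ij}\,U^s\big).$$

The terms with $i=j$ are linear in $R$. For distinct $i,j$ in one layer, the first and third words contain the factor $U_{aa}=0$. The second gives $g_{ij}h_{ij}$ for each ordering of the pair.

For consecutive layers, each term contains the $aa$ entry of the power of $U$ placed at the earlier neuron. Only the first word survives, with $U^2$ at that neuron, and it gives $W_{ij}^2$. This proves (6).

Finally, a rational relation among the stated numbers is a polynomial identity. The polynomial $\operatorname{tr}q(A)$ has degree six and the $\rho_j$ have degree two, so its coefficient vanishes. In $\sum_jr_j\rho_j=0$, the coefficient of $W_{oj}^2$ gives $r_j=0$ in the last hidden layer. The coefficient of $W_{ij}^2$ gives $r_i+r_j=0$ across consecutive hidden layers, so all $r_j$ vanish. The $c_{ij}$ are nonzero polynomials, no two of which share a monomial. ∎

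**Remark 3.4 (Inactive layers).** Let $\ell(R)$ be the last wholly inactive layer among $2,\dots,k$, and put $\ell(R)=1$ for live $R$. If $\ell(R)\ge2$, the coordinates from $a^{(\ell(R))}$ onward decouple from the rest. So $\Sigma_R$ is unchanged if we delete the layers before $\ell(R)$, which leaves a live pattern. Since $\operatorname{tr}V$ is an integer and trivial eigenvalues lie in $\mathbb Q(\sqrt5)$, Lemma 3.1 gives, for generic $W$ and every $R$,

$$T_1\equiv\sum_{\ell>\ell(R)}\|W^{(\ell)}\|_F^2\pmod{\mathbb Q(\sqrt5)}. \tag{7}$$

## 4. Reconstruction

### 4.1. The Reconstruction Theorem

Let $\mathcal Q$ be the span of the monomials $1$, $R_j$, and $R_iR_j$ for $\{i,j\}\in\mathcal E$. Its dimension is

$$d=1+N+|\mathcal E|\le2\sum_{\ell=1}^kn_\ell^2.$$

A *sign change* replaces $(W_{ij},\beta_i)$ by $(\eta_i\eta_jW_{ij},\eta_i\beta_i)$, where $\eta_i=\pm1$ and $\eta_o=1$. Sign changes preserve every chord, although they generally alter the network's function.

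**Theorem 4.1 (Reconstruction).** *There are an absolute constant $C$ and a decoder, independent of the architecture, with the following property. Let $W$ be generic and $0<\varepsilon<1$. Give the decoder the opening arcs of*

$$M\ge \frac Cp\Big(d+\log\frac1\varepsilon\Big)$$

*runs. With probability at least $1-\varepsilon$:*

1. *For arbitrary unknown inputs, it returns $k,n_1,\dots,n_k$, and $W$ up to permutations within layers and a sign change.*
2. *If all runs share one unknown input and $(W,\beta)$ is generic, it returns $(W,\beta)$ up to the same operations.*
3. *If in addition $R^*$ is live and the decoder is given the final output $f_{R^*}$, it returns $(W,\beta)$ up to permutations alone.*

For equal widths $n\ge\log_2(2k)$, we have $p\ge1/2$, and $d$ is at most $3/2$ times the number of entries of $(W,\beta)$. The hypothesis on $R^*$ fails only if an entire layer is inactive, in which case the network is constant near the input.

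Given a list of patterns, we identify each function of $R$ with its vector of values on the list. The next lemma is proved in Appendix A.

**Lemma 4.2 (Sampling).** *There is an absolute constant $C_0$ such that, for generic $W$, a list of at least $C_0(d+\log(1/\varepsilon))$ independent uniform live patterns satisfies the following with probability at least $1-\varepsilon/2$.*

- (S1) *For each pair $i\ne j$, no nonzero polynomial in $\mathcal Q+\mathbb R\,R_iR_j$ vanishes on the list.*
- (S2) *The only affine functions with values in $\{0,1\}$ on the list are $0$, $1$, $R_j$ and $1-R_j$.*
- (S3) *The linear map sending $\beta$ to the values of $f_R$ on the list is injective.*

### 4.2. The Decoder

The *rational hull* of a set of real vectors is the smallest subspace that contains them and has a rational basis. Suppose that $\mathcal A$ is a subspace with a rational basis and that

$$v\in\mathcal A+\sum_r\gamma_rv_r,$$

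where the $v_r$ are rational vectors and the $\gamma_r$ are linearly independent over $\mathbb Q$. Then the hull of $\mathcal A\cup\{v\}$ is $\mathcal A+\operatorname{span}(v_r)$. Indeed, a rational vector orthogonal to $\mathcal A$ and to $v$ is orthogonal to each $v_r$.

*Proof of Theorem 4.1.* By Chernoff's inequality, at least $Mp/2$ runs are live, except with probability $e^{-Mp/8}$. Given which runs are live, their patterns are independent and uniform among live patterns. For $C$ large enough, they satisfy (S1)–(S3) with probability at least $1-\varepsilon$. We work on this event and read off all the chords.

*Step 1: Select the live runs.* Group the runs by $T_1$ modulo $\mathbb Q(\sqrt5)$. By (7) and genericity, this groups them by $\ell(R)$. In each group, take the rational hull of the vector of values of $T_3$.

For the live group, Proposition 3.3 shows that the hull is

$$\mathcal A=\operatorname{span}(1,R_1,\dots,R_N).$$

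It has dimension $N+1$ by (S1). In every other group, Remark 3.4 makes $T_3$ an affine function of fewer than $N$ bits, so the hull has smaller dimension. Keep the group with the largest hull.

*Step 2: Find the neurons.* By (S1) and (S2), the nonconstant $0/1$ vectors in $\mathcal A$ form the $N$ pairs $\{R_j,1-R_j\}$. Choose one vector from each pair, adjoin the constant vector $1$, and expand $T_3$ in this basis. By (5), the coefficient is $3\rho_j>0$ if we chose $R_j$, and $-3\rho_j$ otherwise. We now know each $\rho_j$ and the initial pattern of each live run, up to one common relabeling of the neurons.

*Step 3: Find the layers and weight magnitudes.* By Proposition 3.3, the hull of $\mathcal A\cup\{T_5\}$ is $\mathcal Q$, evaluated on the list. By (S1), it contains $R_iR_j$ exactly when $\{i,j\}\in\mathcal E$. This gives the graph $\mathcal E$.

The neurons of the first layer all have the same neighbors in $\mathcal E$. No later neuron $j$ shares its set of neighbors with another neuron $i$. Such an $i$ would be nonadjacent to $j$, hence at least two layers away, and so nonadjacent to the rest of the layer of $j$. This identifies the first layer. Layer $\ell$ consists of the vertices at distance $\ell-1$ from it.

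By (S1), we can solve (6) for the $c_{ij}$. This gives $W_{ij}^2=c_{ij}/5$ between hidden layers, and then $W_{oj}^2=\rho_j-h_{jj}$.

*Step 4: Choose consistent signs.* Choose any weights $\widetilde W$ with these magnitudes and the same coefficients $c_{ij}$. Such a choice exists, since $W$ is one. Write $\widetilde W_{ij}=\sigma_{ij}W_{ij}$.

For distinct $i,j$ in a hidden layer $\ell\ge2$, the equality of the two values of $g_{ij}h_{ij}$ is a polynomial identity in $W$. Comparing monomials gives

$$\sigma_{mi}\sigma_{im'}=\sigma_{mj}\sigma_{jm'}$$

for all $m'$ in layer $\ell-1$ and $m$ in layer $\ell+1$. The product of $\sigma$ along a path to $o$ is thus unchanged when one interior neuron is replaced. It depends only on the starting neuron $j$, and we call it $\eta_j$. As for balanced signed graphs [6], we obtain $\sigma_{ij}=\eta_i\eta_j$ with $\eta_o=1$. This proves part 1.

*Step 5: Find the biases.* Solve the linear equations (1) for the biases, using the weights $\widetilde W$ and the observed values $f_R$. The sign change multiplies $G_j$ by $\eta_j$. By (S3), the unique solution is $\widetilde\beta_j=\eta_j\beta_j$. This proves part 2.

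*Step 6: Remove the sign change.* From $(\widetilde W,\widetilde\beta)$ we can compute $f_R$ for every $R$. By Lemma 2.1, the final output identifies $R^*$. The harmonic extension for $(\widetilde W,\widetilde\beta)$ with pattern $R^*$ has pre-activations $\eta_jz_j^*$, where $z^*$ belongs to the true forward pass. Each $z_j^*$ is nonzero by genericity, since it contains $\beta_j$ with coefficient one. Its sign is recorded by $R_j^*$. This determines $\eta_j$ and proves part 3. ∎

**Remark 4.3 (The first layer).** Repeating the recovery of $\beta$ at $n_0+1$ known, affinely independent inputs determines $W^{(1)}$ and $b^{(1)}$ for almost every network. The distinct numbers $\rho_j$ match the neuron labels across inputs, and one input with live $R^*$ fixes the signs.

**Remark 4.4 (Dead neurons).** A neuron past the first layer whose bias and incoming weights are all negative never fires in a forward pass. No input–output query detects it. It nevertheless starts active in half of the runs, and the theorem recovers its parameters.

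## 5. Extensions

### 5.1. The Input from a Single Run

Theorem 4.1 assumes that the initial state is secret. If that state and the weights are public, one run can expose the input.

**Proposition 5.1.** *Let $W$ be generic. Fix an initial state with nonzero hidden pre-activations and live pattern $R$, and let $R^{(1)}$ be the diagonal matrix of its first-layer bits. If two inputs $\mathbf x,\mathbf x'$ give the same opening arc, then*

$$W^{(2)}R^{(1)}W^{(1)}(\mathbf x-\mathbf x')=0.$$

*In particular, if $n_2\ge n_0$ and at least $n_0$ first-layer neurons start active, the arc determines the input for almost every $W^{(1)}$.*

*Proof.* Let $\xi$ have $z^{(1)}=u:=W^{(1)}(\mathbf x-\mathbf x')$ and all other coordinates zero. Initially the difference $\Delta$ of the two solutions satisfies $\dot\Delta=-L_R\Delta+\xi$ with $\Delta(0)=0$. Hence $\dot\Delta=e^{-tL_R}\xi$, and Corollary 3.2 gives $q(K_R)\xi=0$.

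Put $v=R^{(1)}u$. The vector $K_R\xi$ has $z^{(1)}=v$, $a^{(1)}=-v$, and zeros elsewhere. Therefore

$$\xi^Tq(K_R)\xi=\big(3\|v\|^2+\|W^{(2)}v\|^2\big)-2\|v\|^2-\|v\|^2=\|W^{(2)}v\|^2. \tag{8}$$

This proves the first claim. Under the further hypotheses, $W^{(2)}R^{(1)}$ has rank at least $n_0$, so its product with almost every $W^{(1)}$ is injective. ∎

For the $[2,10,8,1]$ architecture used in [1], a Gaussian initial state meets these conditions with probability above $0.98$.

### 5.2. Uniqueness from the Law of the Output

When the law of the opening arc is known, we need neither the final output nor any hypothesis on $R^*$.

**Theorem 5.2 (Uniqueness).** *Let $(W,\beta)$ be generic. Let $(W',\beta')$ be either an arbitrary parameter of the same architecture or a generic parameter of any architecture allowed in Section 2.1. If their opening arcs have the same law, they agree up to permutations within layers.*

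*Proof.* We first show that $(W',\beta')$ is generic in either case. Every chord of $(W,\beta)$ occurs with positive probability, so it is also a chord of $(W',\beta')$. Its entries are thus algebraic over $F=\mathbb Q(W',\beta')$.

The list of all live patterns satisfies (S1) and (S3), because some list does. By (S1), the $\rho_j$ and $c_{ij}$ are rational combinations of values of $T_3$ and $T_5$. The formulas in Step 3 make $W$ algebraic over $F$, and (S3) does the same for $\beta$. So the transcendence degree of $F$ is at least the number of entries of $(W,\beta)$. If the architectures agree, this forces $(W',\beta')$ to be generic.

Part 2 of Theorem 4.1 now applies to both networks. With $\varepsilon<1/2$ and $M$ large, some list of chords is decoded correctly for both. After a permutation, the two networks therefore differ by a sign change $\eta$.

Let $S$ multiply $z_j$ and $a_j$ by $\eta_j$. Then $L'_R=SL_RS$, $\omega'_R=S\omega_R$ and $Se_o=e_o$. The second network's opening arc is thus (2) with $\omega_0$ replaced by $S\omega_0$.

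Condition on the all-active pattern $R$, which the arc identifies by Lemma 2.1. The conditional mean of $\omega_0$ is $\sqrt{2/\pi}\sum_{j\ne o}e_{z_j}$. Equality of the two conditional mean arcs gives

$$e_o^Te^{-tL_R}\xi=0\quad\text{for all }t,\qquad \xi=\sum_{\eta_j=-1}e_{z_j}.$$

By Corollary 3.2, $\xi^Tq(K_R)\xi=0$. This expression is an integer polynomial in $W$, so it vanishes for all weights.

Suppose that $\xi\ne0$, and choose $j$ with $\eta_j=-1$ in the latest possible layer. Set one weight $W_{ij}$ equal to $1$ and all others to $0$. The neurons other than $i,j$ decouple and contribute zero, since $q(U)=0$. The vector $\xi$ vanishes at $i$. The calculation (8), applied to the pair $j,i$, then gives $\xi^Tq(K_R)\xi=1$, a contradiction. Hence every $\eta_j$ equals $1$. ∎

Adding independent Gaussian errors of known variance to the listener's readings does not affect this conclusion. At any finite set of times, the law of the exact readings can be recovered from that of the noisy ones by dividing characteristic functions.

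## 6. Discussion

Randomly initialized sheaf diffusion offers no information-theoretic privacy against its own output vertex. The cause is the state dependence of the restriction maps. With identity activations, all runs would share one Laplacian, and an orthogonal change of basis in any hidden layer would preserve the law of the output. The ReLU exposes a whole family of Laplacians, whose spectra are tied to the individual weights by (5) and (6).

Our results have two main limitations.

1. *Exact observations.* The decoder uses analytic continuation and rational relations among real numbers. We bound the number of runs, but prove nothing about numerical stability or running time. We report no experiments.
2. *Scope.* We treat fully connected networks with generic parameters, one linear output, and hidden widths at least three. Sparse, tied or quantized weights are not generic.

They also suggest two questions.

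1. *Listening through the switches.* One run passes through many activation regions, and we use only the first. Could $O(\log N)$ complete runs suffice for wide networks? Fewer cannot in general. A first-layer neuron with $\beta_j<0$ that starts inactive stays inactive, so its $\beta_j$ does not affect that run. With $n$ such neurons, about $\log_2n$ runs are needed before each has started active.
2. *Privacy at finite precision.* Theorem 5.2 survives measurement noise, but gives no rate. If the number of noisy runs required grows exponentially with the width, a quantitative form of the privacy suggested in [1] could still hold.

## Appendix A. Proof of the Sampling Lemma

In a uniform live pattern, different layers are independent, and each neuron is active with probability at least $1/2$.

*Quadratic polynomials.* Take a nonzero multilinear polynomial of degree at most two, and let $J$ be the support of a monomial of highest degree. At most two layers meet $J$. Each has a neuron outside $J$, because its width is at least three. With probability at least $1/4$, each of these layers has an active neuron outside $J$.

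Condition on any such values of the bits outside $J$. The bits in $J$ are then uniform, and the restricted polynomial is nonzero because the chosen monomial survives. It is therefore nonzero with conditional probability at least $1/4$. So the original polynomial is nonzero with probability at least $1/16$.

*Harmonic extensions.* Take $\beta\ne0$. If only $\beta_o$ is nonzero, then $f_R\ne0$ always. Otherwise choose $j$ in the earliest layer with $\beta_j\ne0$. With probability at least $1/2$, another neuron of that layer is active. Given the other bits, $R_j$ is then uniform. By (1), flipping it changes $f_R$ by $\pm G_j(R)\beta_j\ne0$. Thus $f_R\ne0$ with probability at least $1/4$.

*From one pattern to a list.* Consider an $r$-dimensional space of functions, each nonzero member of which is nonzero at a random pattern with probability at least $1/16$. Let $X_s$ be the dimension of the subspace vanishing on the first $s$ patterns. While $X_s>0$, the next pattern lowers it with probability at least $1/16$. Hence

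$$\mathbb E\big[2^{X_{s+1}}-1\big]\le\tfrac{31}{32}\,\mathbb E\big[2^{X_s}-1\big],\qquad\text{so}\qquad \Pr(X_s>0)\le2^r\big(\tfrac{31}{32}\big)^s.$$

Apply this with $r\le d+1$ to each of the fewer than $N^2$ spaces in (S1), and with $r=N+1$ to (S3).

*Boolean affine functions.* Split a list of length $s$ into two halves. By the last bound, evaluation on the first half is injective on affine functions, except with probability $2^{N+1}(31/32)^{\lfloor s/2\rfloor}$. When it is injective, some $N+1$ of those patterns determine an affine function. So at most $2^{N+1}$ affine functions take values in $\{0,1\}$ on the first half.

Let $u=u_0+\sum_ju_jR_j$ be one of them. In the multilinear reduction of $u^2-u$, the coefficient of $R_iR_j$ is $2u_iu_j$. That polynomial therefore vanishes identically only if $u$ is $0$, $1$, $R_j$ or $1-R_j$. Any other $u$ takes values in $\{0,1\}$ on the second half with probability at most $(15/16)^{\lfloor s/2\rfloor}$.

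Altogether, one of (S1)–(S3) fails with probability at most

$$\big(N^2\,2^{d+1}+3\cdot2^{N+1}\big)\big(\tfrac{31}{32}\big)^{\lfloor s/2\rfloor}.$$

Since $N<d$, this is at most $\varepsilon/2$ once $s\ge C_0(d+\log(1/\varepsilon))$, for a suitable absolute constant $C_0$. ∎
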